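\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dec}{dec}

\title{\LARGE \bf
Stability and Transverse Contraction of Hybrid Limit Cycles\\ Are Undecidable at a Double Impact
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that no algorithm can decide the orbital stability of a hybrid limit cycle that crosses two switching surfaces at the same instant. To first order, the return map of such a cycle is a continuous map with two linear pieces. We prove that, in one fixed dimension, the growth rates of these maps with rational coefficients are exactly the nonnegative upper semicomputable numbers, and that no algorithm can tell a strongly contracting map from a strongly unstable one. This strengthens the NP-hardness theorem of Blondel and Tsitsiklis for systems on two half-spaces to undecidability, and it excludes any computable degree bound for sum-of-squares certificates. The main step shows that one rectifier in feedback with a time-invariant filter can reproduce an arbitrary rectifier network, from every initial condition. The results are realized in an idealized model of two feet landing together.
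\end{abstract}

\section{Introduction}

Periodic motions of legged robots, switched circuits and impacting mechanisms are limit cycles of hybrid systems. A long line of work aims to certify their stability automatically, from the equations of motion alone.

This paper asks how far that aim can be met: is there an algorithm that decides whether a given hybrid limit cycle is stable?

If the cycle crosses its switching surfaces transversally and one at a time, the Poincar\'e map is smooth, and exponential stability is an eigenvalue test on its Jacobian. Regions of stability can then be certified by transverse Lyapunov functions \cite{Manchester2011} or by reachability methods \cite{Madabushi2026}. Tang and Manchester \cite{Tang2014}, building on \cite{Manchester2014}, gave convex transverse contraction criteria that do not require the location of the cycle. For smooth flows, contraction metrics of this type are also necessary \cite{Giesl2018}.

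Many gaits fall outside this setting. In a trot, a pace or a two-legged hop, two feet land together, and a small perturbation determines which lands first \cite{Remy2010,Burden2016}. We call this a \emph{double impact}. The criterion of \cite{Tang2014} makes the flow orthogonal to the switching surface, and no continuous metric can do so for two surfaces at a point where they cross. Sufficient conditions that allow intersecting surfaces are known \cite{Burden2016,Burden2018}. The first-order return map has just two linear pieces, but its stability is delicate even in the plane \cite{Simpson2016}.

Blondel and Tsitsiklis \cite{BT1999} proved that stability is NP-hard for systems that are linear on each of two half-spaces. Undecidability has been proved for global stability of piecewise affine maps with many pieces \cite{BBKPT2001}, and of linear systems with a saturation in every coordinate \cite{BBKT2001}. To our knowledge, decidability for two pieces has remained open. Under \emph{arbitrary} switching between two matrices, boundedness is undecidable \cite{BT2000}. However, the growth rate is then the joint spectral radius, which convex programs approximate to any accuracy \cite{Parrilo2008}.

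We prove the following for cycles with one double impact, rational data and a fixed state dimension.
\begin{itemize}
\item Exponential stability and transverse contraction are undecidable, and the growth rate cannot be approximated within any constant factor (Theorem~\ref{th:undecidable}).
\item The possible growth rates are exactly the nonnegative upper semicomputable numbers (Theorem~\ref{th:rates}). In particular, a gain margin can be an uncomputable number (Theorem~\ref{th:walker}).
\item No hierarchy of convex criteria certifies all the stable cycles within a computable degree bound (Corollary~\ref{cor:convex}).
\end{itemize}

The main step is Theorem~\ref{th:two}, which reduces any number of linear pieces to two. It evaluates a network one unit at a time through a single nonlinearity. This idea is known when the weights are modulated by an external clock \cite{Stelzer2021}. Here there is no clock, and stability concerns all initial conditions, including those that superpose many schedules. We construct constant weights under which at most one schedule survives a bounded transient. We also use the standard encoding of stacks in a Cantor set \cite{Koiran1994,Siegelmann1995}. The form of Theorem~\ref{th:rates} is modelled on the description of entropies of multidimensional subshifts in \cite{Hochman2010}.

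Section II formulates the problem, and Section III proves the reduction to two pieces. Section IV proves undecidability and draws the consequences for convex criteria. Section V gives the walking model, and Section VI concludes.

\section{Preliminaries and Problem Formulation}

We write $u_+=\max\{u,0\}$, applied entrywise to vectors. A prime denotes the transpose of a vector or matrix, and $|\cdot|$ is the $\ell^1$ norm.

Consider a periodic orbit of a hybrid system with smooth phases and resets. Suppose that all crossings are transversal, and that once per period the orbit meets two surfaces with independent normals simultaneously. We take the most favourable case, in which the state after both events depends continuously on the state before them. Nearby solutions meet the two surfaces in one of two orders. The Poincar\'e map therefore consists of two smooth maps that agree on a hypersurface, and its first-order part is
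\begin{equation}\label{eq:bimodal}
F(x)=Ax+b\,(c'x)_+ .
\end{equation}
In the model of Section V the Poincar\'e map equals (\ref{eq:bimodal}) near the cycle, so no linearization argument will be needed.

\begin{definition}[Contraction]
The map $F$ is \emph{contracting} if there are $\lambda<1$ and a positive-definite metric $M(x)$, constant on each cell of a finite partition into polyhedral cones, such that $F$ multiplies the $M$-length of every polygonal path by at most $\lambda$.
\end{definition}

This is transverse contraction as seen on a Poincar\'e section, with a metric that may depend on the order of the impacts. Cells need not be closed or full-dimensional.

\begin{problem}\label{pb}
Given rational $A,b,c$, decide whether the origin is exponentially stable for (\ref{eq:bimodal}), and whether $F$ is contracting.
\end{problem}

Call a map \emph{conewise linear} if it is continuous and is linear on each of finitely many polyhedral cones covering its domain. The domain will be a Euclidean space or its nonnegative orthant. Put $\|F\|=\max_{|x|=1}|F(x)|$.

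\begin{definition}[Rates]
The \emph{growth rate} and the \emph{incremental rate} of a conewise linear self-map $F$ are
\[
\rho(F)=\lim_{k\to\infty}\|F^k\|^{1/k},\quad
\bar\rho(F)=\lim_{k\to\infty}\Lip(F^k)^{1/k}.
\]
\end{definition}

By submultiplicativity, both limits exist and equal the infima over $k$. Clearly $\rho\le\bar\rho$. For a linear return map, both equal the largest modulus of a Floquet multiplier.

A number is \emph{upper semicomputable} if it is the infimum of a set of rationals listed by a program. It is \emph{lower semicomputable} if it is the supremum of such a set.

\begin{lemma}\label{lem:basic}
Let $F$ be given by (\ref{eq:bimodal}).
\begin{itemize}
\item[(a)] The origin is exponentially stable if and only if $\rho(F)<1$. It is Lyapunov unstable if $\rho(F)>1$.
\item[(b)] $F$ is contracting if and only if $\bar\rho(F)<1$.
\item[(c)] For rational data, $\rho(F)$ is upper semicomputable, uniformly in the data.
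\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from positive homogeneity. For (c), each $\|F^k\|$ is a rational number given by finitely many linear programs.

For (b), contraction gives $\Lip(F^k)\le C\lambda^k$, because $M$ takes finitely many values. Conversely, choose $k$ and $\lambda\in(0,1)$ so that $F^k$ is $\lambda^k$-Lipschitz in the Euclidean norm. Let $J(x)=A+bc'$ if $c'x>0$, and $J(x)=A$ otherwise. Put $J_0=I$, $J_{i+1}(x)=J_i(F(x))J(x)$, and
\[
M(x)=\sum_{i=0}^{k-1}\lambda^{-2i}J_i(x)'J_i(x).
\]
Cut a path into open segments on which $J(F^i(x))$ is constant for all $i<k$. If such a segment has direction $\delta$, then $|J_k\delta|_2\le\lambda^k|\delta|_2$. Hence
\[
\delta'J'M(F(x))J\delta=\sum_{i=1}^{k}\lambda^{2-2i}|J_i\delta|_2^2\le\lambda^2\delta'M(x)\delta ,
\]
as required.
\end{proof}

We will twice use the following \emph{segment principle}. If the domain of a conewise linear map is covered by finitely many sets, and the map is $K$-Lipschitz on each, then it is $K$-Lipschitz. Indeed, any segment splits into pieces on which the map is affine, and each piece contains two points of one of the sets.

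All our examples come from the scalar recurrence
\begin{equation}\label{eq:rec}
y_t=\Big(\sum_{k=1}^N a_k\,y_{t-k}\Big)_+ ,\qquad t\ge0,
\end{equation}
with arbitrary real initial values $y_{-N},\dots,y_{-1}$. Its state $Y=(y_{t-1},\dots,y_{t-N})$ evolves under
\[
R_a(Y)=\big((a'Y)_+,Y_1,\dots,Y_{N-1}\big),
\]
which has the form (\ref{eq:bimodal}).

\section{Reduction of Many Linear Pieces to Two}

In this section we show that (\ref{eq:rec}) can reproduce any \emph{rectifier network}, that is, any self-map of $\mathbb R^n_+$ of the form
\[
H(X)=\big(W_L\cdots(W_2(W_1X)_+)_+\cdots\big)_+ .
\]
The entries of the $\ell$-th rectified vector are the \emph{units} of layer $\ell$.

Any self-map of $\mathbb R^n_+$ given by a formula in linear combinations and $(\cdot)_+$ is such a network. To see this, let each layer repeat the previous one and append one more rectified term, and let the last layer form the output. Minima and maxima are allowed, since $\min\{u,v\}=u-(u-v)_+$. By the max-min representation \cite{Ovchinnikov2002}, this covers every conewise linear map, once its state is split into positive and negative parts.

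We first place two extra layers in front of $H$, so that $L\ge3$ and
\begin{equation}\label{eq:abs}
W_1=\begin{bmatrix}I\\-I\end{bmatrix},\qquad W_2=\begin{bmatrix}I&I\end{bmatrix}.
\end{equation}
They do not change $H$ on the orthant. Their purpose is to annihilate any signal that runs through the network backwards.

Number the units $1,\dots,q$, layer by layer. There is an \emph{edge} $i\to j$ whenever $j$ lies in the layer following that of $i$, where layer $1$ follows layer $L$. Its weight $w_{ji}$ is the corresponding matrix entry, possibly zero. Since $L\ge3$, no two edges are opposite.

Choose any integer $P\ge7^{q+1}$. Give unit $i$ the time slot $s_i=7^i$, and let $\Sigma=\{s_1,\dots,s_q\}\subset\mathbb Z/P\mathbb Z$. For integers $\epsilon_i$ with $\sum|\epsilon_i|\le6$,
\begin{equation}\label{eq:indep}
\textstyle\sum_i\epsilon_is_i\equiv0\pmod P\ \Longrightarrow\ \text{all }\epsilon_i=0 .
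\end{equation}
Indeed, the sum has modulus less than $P$, so it vanishes, and the first nonzero $\epsilon_i$ would be divisible by $7$. In particular $\Sigma$ is a Sidon set: the residues $s_j-s_i$ with $i\ne j$ are distinct and nonzero.

Two times or residues are \emph{compatible} if their difference lies in $\Sigma-\Sigma$ modulo $P$. For an edge $i\to j$, let $k_{ji}\in\{1,\dots,P-1\}$ be congruent to $s_j-s_i$. Let $\omega\ge1$ be the sum of the positive weights, and set
\[
N=(3P+6)P,\qquad \Gamma=\omega^{3P+3}.
\]
For $1\le k\le N$, define
\begin{equation}\label{eq:coef}
a_k=\begin{cases}
w_{ji}&\text{if }k=k_{ji}\text{ for an edge }i\to j,\\
-\Gamma&\text{if }k\notin\Sigma-\Sigma\pmod P,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

A \emph{pattern} is a set of residues of the form $r+\Sigma$ or $r-\Sigma$. A \emph{triangle} is a set of three distinct, pairwise compatible residues.

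\begin{lemma}\label{lem:triangle}
Every triangle lies in exactly one pattern. That pattern is the set of residues compatible with all three members of the triangle.
\end{lemma}

\begin{proof}
Fix a member $v$ of the triangle. Each other residue compatible with $v$ equals $v+s_i-s_j$ for a unique pair $(i,j)$ with $i\ne j$, which we call its label. Two such residues, with distinct labels $(i,j)$ and $(k,l)$, are compatible exactly when $i=k$ or $j=l$. For otherwise no terms cancel in $s_i-s_j-s_k+s_l$, and by (\ref{eq:indep}) this residue is not in $\Sigma-\Sigma$.

Suppose the other two members have labels $(i,j)$ and $(k,j)$, with $i\ne k$. A label that shares a coordinate with both must have second coordinate $j$. The residues compatible with the whole triangle therefore form the pattern $v-s_j+\Sigma$. If instead the labels are $(i,j)$ and $(i,l)$, the same argument gives $v+s_i-\Sigma$.

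The members of a pattern are pairwise compatible. So any pattern containing the triangle is contained in the one just found, and both have $q$ elements.
\end{proof}

For an input $X\ge0$, let $E(X)\in\mathbb R^P$, indexed by $0,\dots,P-1$, hold the value of unit $i$ in position $s_i$ and zeros elsewhere. Thus $H(X)$ is a subvector of $E(X)$. Let $\mathbf y(X)$ be the infinite sequence obtained by concatenating the blocks
\[
E(X),\ E(H(X)),\ E(H^2(X)),\ \dots
\]

\begin{theorem}[Two Pieces Suffice]\label{th:two}
With the coefficients (\ref{eq:coef}), the following hold.
\begin{itemize}
\item[(a)] For every solution of (\ref{eq:rec}) there are $t_0\in[5N,5N+P)$ and $X\ge0$ such that $(y_{t_0},y_{t_0+1},\dots)=\mathbf y(X)$.
\item[(b)] For every $X\ge0$, the sequence $\mathbf y(X)$ satisfies the recurrence after its first $N$ terms.
\item[(c)] $\rho(R_a)^P=\rho(H)$ and $\bar\rho(R_a)^P\le\bar\rho(H)$.
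\end{itemize}
\end{theorem}

\begin{proof}
We prove (a) in three steps.

\emph{Step 1: each pulse inherits a pattern.}
Call $t\ge N$ a \emph{pulse} if $y_t>0$. All the values on the right of (\ref{eq:rec}) are then nonnegative. Among the times $t-k$ with $a_k>0$, choose one at which $y$ is largest, and call it the \emph{parent} $\pi t$. Then $0<t-\pi t<P$ and
\begin{equation}\label{eq:parent}
0<y_t\le\omega\,y_{\pi t}.
\end{equation}
If $v$ is incompatible with $t$ and $0<t-v\le N$, the coefficient of $y_v$ is $-\Gamma$. Positivity of $y_t$ then forces
\begin{equation}\label{eq:inhibit}
\Gamma y_v<\omega\,y_{\pi t}.
\end{equation}
On the other hand, iterating (\ref{eq:parent}) gives
\begin{equation}\label{eq:ancestor}
\omega\,y_{\pi t}\le\Gamma y_{\pi^it}\quad\text{if }1\le i\le3P+3,\ \pi^it\ge N .
\end{equation}

Let $t\ge N+3P$ be a pulse. By (\ref{eq:inhibit}) and (\ref{eq:ancestor}), it is compatible with $\pi t$, $\pi^2t$ and $\pi^3t$. Also $\pi t$ is compatible with $\pi^2t$, since their difference is an edge lag. Edge lags are nonzero modulo $P$, and two of them can sum to zero only if the edges are opposite. Hence the residues of $t,\pi t,\pi^2t$ form a triangle. Denote its pattern by $\Pi(t)$.

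If $t\ge N+4P$, then $\pi^3t$ is compatible with all three members of this triangle. Lemma~\ref{lem:triangle} gives
\begin{equation}\label{eq:inherit}
\Pi(\pi t)=\Pi(t).
\end{equation}

\emph{Step 2: two patterns cannot coexist.}
Suppose that $t,\tilde t\ge3N$ are pulses with $|t-\tilde t|\le P$ and $\Pi(t)\ne\Pi(\tilde t)$. By Lemma~\ref{lem:triangle}, some $u\in\{t,\pi t,\pi^2t\}$ has its residue outside $\Pi(\tilde t)$. Likewise, some $\tilde u\in\{\tilde t,\pi\tilde t,\pi^2\tilde t\}$ has its residue outside $\Pi(t)$. Note that $|u-\tilde u|<3P$.

Consider the times $\pi^i\tilde u$ for $i=3P+1,3P+2,3P+3$. They are at least $2N$, and they satisfy
\[
0<u-\pi^i\tilde u\le3P+(3P+3)P=N .
\]
By (\ref{eq:inherit}) they form a triangle with pattern $\Pi(\tilde t)$, so one of them is incompatible with $u$. For that index $i$, (\ref{eq:ancestor}) and (\ref{eq:inhibit}) give
\[
\omega\,y_{\pi\tilde u}\le\Gamma y_{\pi^i\tilde u}<\omega\,y_{\pi u}.
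\]
Exchanging $u$ and $\tilde u$ gives the opposite strict inequality, a contradiction.

For any two pulses $\tilde t\ge t\ge3N$, either $\tilde t$ or one of its ancestors lies in $[t,t+P]$. Hence all pulses from time $3N$ onwards have one pattern $\Pi$. If there are no such pulses, (a) holds with $X=0$.

\emph{Step 3: the surviving pattern runs the network.}
Let $t\ge4N$ have its residue in $\Pi$. Only times with residues in $\Pi$ contribute to $y_t$. These are compatible with $t$, so only edge weights occur.

Suppose $\Pi=r+\Sigma$, and regard $y_{r+hP+s_j}$ as the value of unit $j$ in period $h$. By the Sidon property, this value is $(\sum_{i\to j}w_{ji}v_i)_+$, where $v_i$ is the latest value of unit $i$. These are the equations of the network. Choose $t_0\equiv r\pmod P$, and let $X$ be the value of layer $L$ in the period before $t_0$. This gives (a).

Suppose $\Pi=r-\Sigma$, and regard $y_{r+hP-s_j}$ as the value of unit $j$. The edge $i\to j$ now carries the value of $j$ to $i$. The layers are therefore evaluated in the order $L,\dots,1$, with transposed matrices. If layer $2$ has value $v\ge0$, then by (\ref{eq:abs}) layer $1$ has value $(v,v)$. Layer $L$ next takes the value $(v-v)_+=0$, and all later values vanish. This happens by time $4N+2P$, so (a) holds with $X=0$.

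\emph{Proof of (b).}
Index $\mathbf y(X)$ from $0$, and extend it by zero to negative times. As in Step 3, the recurrence holds at every $t\ge P$ with residue in $\Sigma$.

Let $t\ge N$ have its residue outside $\Sigma$. We must show that $\sum_ka_ky_{t-k}\le0$. This is clear if $y_{t-k}=0$ whenever $a_k>0$. Otherwise define $\pi t,\pi^2t,\pi^3t$ as in Step 1. These times exceed $P$ and carry positive values, so they form a triangle in $\Sigma$. One of them, say $\pi^it$, is incompatible with $t$. Applying (\ref{eq:parent}) at $\pi t$ and $\pi^2t$, we obtain
\[
\textstyle\sum_ka_ky_{t-k}\le\omega y_{\pi t}-\Gamma y_{\pi^it}\le(\omega^3-\Gamma)\,y_{\pi^it}\le0 .
\]

\emph{Proof of (c).}
In every case of (a), $X$ is read from fixed positions in the block preceding $t_0$. So for large $t$ we have $R_a^t(Y)=\Phi_2(H^h(\Phi_1(Y)))$ with $h=t/P+O(1)$. Here $\Phi_1,\Phi_2$ belong to a fixed finite family of conewise linear maps, and $h,\Phi_1,\Phi_2$ depend only on $t$ and $t_0$. This gives $\rho(R_a)^P\le\rho(H)$. The segment principle, applied to the $P$ sets of initial states with a given $t_0$, gives $\bar\rho(R_a)^P\le\bar\rho(H)$.

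Finally, let $Y$ be the state formed by the first $N$ terms of $\mathbf y(X)$, so that $|Y|\le C|X|$. By (b), $H^{h+1}(X)$ is a subvector of $R_a^{hP}(Y)$, up to ordering. Hence $\rho(H)\le\rho(R_a)^P$.
\end{proof}

Note that the admissible $P$ and $N$ depend only on the layer sizes. For rational weights, $a$ is rational and can be computed from them.

\section{Undecidability and the Limits of Convex Criteria}

We now construct networks of fixed size with a prescribed growth rate. We first build a machine that performs a certain step with a prescribed frequency. We then build a network that grows only at that step.

\begin{definition}[Stack Machine]
A \emph{stack machine} has $m$ stacks, each holding an infinite word over $\{0,\dots,r-1\}$. For each tuple $\sigma$ of top symbols, a rule replaces all the stacks simultaneously. Each new stack is either a given eventually constant word, or a given finite word followed by one of the old stacks with its top symbol removed. Some tuples are \emph{marked}.
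\end{definition}

One step can thus push, pop, copy or reload stacks, and a finite control can be kept on top of one stack. Let $n_k$ be the largest number of marked steps in a run of length $k$, over \emph{all} initial configurations. This sequence is subadditive, so the \emph{frequency} $\nu=\lim n_k/k$ exists.

\begin{lemma}\label{lem:machine}
There are constants $m$ and $r$ with the following property. From a program listing rationals with supremum $\tau\in[6,\infty]$, one can compute a stack machine with $m$ stacks, $r$ symbols and frequency $1/\tau$.
\end{lemma}

\begin{proof}
Regard a program $p$ as printing a finite or infinite sequence of integers $e\ge0$. Let $\eta(p)$ be the sum of $2^{-e}$ over this sequence. From a listing of rationals with nonnegative supremum, we can compute a program whose $\eta$ equals that supremum. At stage $j$, it prints $j$ as many times as possible without taking its total above the largest rational seen so far.

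Fix a universal Turing machine $\mathcal U$, implemented on stacks, that never stops. Whenever its program prints $e$, the machine spends one step in a special printing state, with $0^e\#$ on top of a stack $\mathsf E$. Here $\#$ is a symbol other than $0$ and $1$. The stack $\mathsf E$ starts as $\#^\infty$ and gains at most one symbol per step. If $\mathcal U$ is printing $e$ after exactly $k$ steps, put $e_k=e$, and note that $e_k\le k$. Otherwise put $e_k=\infty$. Then $\eta(p)=\sum_k2^{-e_k}$.

Add three stacks $\mathsf B,\mathsf C,\mathsf D$ and the following control. Each execution of a line is one step, and only line 1 is marked.
\begin{enumerate}
\item Load $\mathsf C$ with $\#^\infty$, and load the initial configuration of $\mathcal U$ for $p$. Go to 2.
\item If $\mathsf B$ shows $1$, pop it, push $0$ on $\mathsf C$, advance $\mathcal U$ one step, and repeat. Otherwise change the top of $\mathsf B$ to $1$, copy $\mathsf C$ to $\mathsf D$, and go to 3.
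\item If $\mathsf C$ shows $0$, move it to $\mathsf B$ and repeat. Otherwise go to 4 if $\mathcal U$ is printing, and to 1 if not.
\item If $\mathsf E$ shows $0$, pop $\mathsf E$ and $\mathsf D$ and repeat. Otherwise go to 5.
\item If $\mathsf D$ shows $1$, pop it, push $0$ on $\mathsf C$, and repeat. If it shows $0$, change this to $1$ and go to 6. Otherwise go to 1.
\item If $\mathsf C$ shows $0$, move it to $\mathsf D$ and repeat. Otherwise go to 5.
\end{enumerate}
Any other control symbol leads to line 1. The program $p$ enters only through a word loaded in line 1, so $m$ and $r$ are fixed.

A \emph{round} lasts from one marked step to the next. Read $\mathsf B$ as a $2$-adic integer, lowest digit on top, with every symbol other than $1$ counted as $0$. A complete round adds one to $\mathsf B$.

Suppose $\mathsf B$ begins with exactly $k$ ones. Lines 1--3 take $2k+3$ steps. If $e_k<\infty$, line 4 takes $e_k+1$ steps, and lines 5--6 then run a binary counter with $j=k-e_k$ digits until it overflows. This takes
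\[
\sum_{i<j}2^{j-1-i}(2i+2)+j+1=4\cdot2^j-j-3
\]
steps. In both cases, whatever the other stacks held initially, the length of the round is
\[
T_k=4\cdot2^{k-e_k}+c_k,\qquad 1\le c_k\le3k+3,
\]
where $c_k$ is computable from $p$ and $k$. Define
\[
\tau(p)=\sum_{k\ge0}2^{-k-1}T_k=2\eta(p)+\gamma(p).
\]
The number $\gamma(p)=\sum_k2^{-k-1}c_k$ lies in $[0,6]$, and it can be computed from $p$ to any accuracy.

We claim that $\nu=1/\tau(p)$. A run with $h+1$ marked steps contains $h$ consecutive complete rounds. At least $\lfloor h2^{-k-1}\rfloor$ of them begin with exactly $k$ ones. For every $K$, the run therefore has length at least $\sum_{k\le K}(h2^{-k-1}-1)T_k$. This gives $\nu\le1/\tau(p)$. Conversely, starting at line 1 with $\mathsf B=0^\infty$, the first $2^K-1$ rounds take $\sum_{k<K}2^{K-k-1}T_k\le2^K\tau(p)$ steps. This gives the reverse inequality.

It remains to choose $p$. From any $p$ we can compute a program $\hat p$ with $\eta(\hat p)=(\tau-\gamma(p))/2$, since this number is nonnegative and lower semicomputable uniformly in $p$. Kleene's recursion theorem \cite{Rogers1967} states that, for any computable transformation of programs, one can effectively find a program that computes the same partial function as its image. We obtain a $p$ that prints the same sequence as $\hat p$. For this program, $\tau(p)=\tau$.
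\end{proof}

The next lemma has to control all real states, including those that encode no configuration. We add a coordinate $d$ that records encoding errors and drives the state to zero before an error can be used to grow.

\begin{lemma}\label{lem:network}
From a stack machine with frequency $\nu$ and a rational $\Lambda>1$, one can compute a rational rectifier network $H$ with
\[
\rho(H)=\Lambda^\nu,\qquad\bar\rho(H)\le C_0\Lambda^\nu .
\]
The constant $C_0$ and the layer sizes depend only on $m$ and $r$.
\end{lemma}

\begin{proof}
\emph{Encoding.}
Let $\beta=2r+1$. For a symbol $u$, put $\psi_u(s)=(s+2u+1)/\beta$. The intervals $\psi_u([0,1])$ lie in $[0,1]$ and are at least $1/\beta$ apart. Encode a word $u_1u_2\cdots$ by the number $\sum_i(2u_i+1)\beta^{-i}$. This number lies in $[1/\beta,1-1/\beta]$, and it is rational if the word is eventually constant.

For $s\in[0,1]$, define the word $\dec(s)$ recursively. It is $u$ followed by $\dec(\psi_u^{-1}(s))$ if $s\in\psi_u([0,1])$, and it is $0^\infty$ if $s$ lies in none of these intervals. Decoding an encoded word returns that word.

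For a tuple $\sigma$, define the boxes
\[
Q_\sigma=\prod_{i}\psi_{\sigma_i}([0,1]),\quad
Q^\circ_\sigma=\prod_{i}\psi_{\sigma_i}\big([\tfrac1\beta,1-\tfrac1\beta]\big).
\]
Encoded configurations with top symbols $\sigma$ lie in $Q^\circ_\sigma$. The rule for $\sigma$ becomes a rational affine map $T_\sigma$ taking $Q_\sigma$ into $[0,1]^m$. Each of its coordinates is an encoded constant or has the form $\psi_{u_1}\circ\cdots\circ\psi_{u_l}\circ\psi_{\sigma_i}^{-1}(s_i)$. It sends encoded configurations to their encoded successors. Moreover, for every $s\in Q_\sigma$, the configuration $\dec(s)$ has top symbols $\sigma$ and successor $\dec(T_\sigma s)$.

All coefficients of $T_\sigma$ have modulus at most $\beta$. Hence the linear map $(z,\xi)\mapsto(z,zT_\sigma(\xi/z))$ has norm at most $C_0:=m\beta+1$, and $C_0\ge3$.

\emph{The network.}
The state is $X=(z,\xi,d)\in\mathbb R_+\times\mathbb R_+^m\times\mathbb R_+$. Put $\lambda_\sigma=\Lambda$ if $\sigma$ is marked and $\lambda_\sigma=1$ otherwise. Define linear maps and cones by
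\begin{align*}
G_\sigma X&=\lambda_\sigma\big(z,\ zT_\sigma(\xi/z),\ 3d\big),\\
V_\sigma&=\{X:\ \xi\in zQ_\sigma,\ d\le2z\},\qquad V=\textstyle\bigcup_\sigma V_\sigma .
\end{align*}
Let $\delta_\sigma(X)$ be the distance from $(\xi,d)$ to $z(Q_\sigma\times[0,2])$. Let $\delta^\circ_\sigma(X)$ be its distance to $z(Q^\circ_\sigma\times[0,1])$. Both are sums of rectified linear forms in $X$. With $\kappa=(m+3)\beta^2$, we have three estimates.
\begin{itemize}
\item If $X\in V_{\tilde\sigma}$ with $\tilde\sigma\ne\sigma$, then $\delta_\sigma\ge z/\beta\ge|X|/\kappa$.
\item If $d\ge4(z+|\xi|)$, then $\delta_\sigma\ge d/2\ge|X|/\kappa$.
\item If $X\notin V_\sigma$, then $\delta^\circ_\sigma\ge z/\beta^2$. Since $|X|\le(m+2)z+\delta^\circ_\sigma$, it follows that $\delta^\circ_\sigma\ge|X|/\kappa$.
\end{itemize}
Put $\Theta=\sum_\sigma\|G_\sigma\|$, let $\mathbf 1$ be the vector of ones, and define
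\begin{align*}
G(X)&=\textstyle\sum_\sigma\big(G_\sigma X-\kappa\Theta\,\delta_\sigma(X)\mathbf 1\big)_+,\\
\phi(X)&=\kappa\Theta\min_\sigma\delta^\circ_\sigma(X),\\
H(X)&=G(X)+\big(0,\ 0,\ 4\min\{\phi(X),|G(X)|\}\big).
\end{align*}
The shape of this formula depends only on $m$ and $r$, and so do the layer sizes of the resulting network.

We have $|G(X)|\le\Theta|X|$. By the first estimate, $G=G_\sigma$ on $V_\sigma$. By the second, $G$ and $H$ vanish wherever $d\ge4(z+|\xi|)$. By the third, $\phi\ge|G|$ outside $V$, so $H$ maps the complement of $V$ into that region. Therefore
\begin{equation}\label{eq:kill}
X\notin V\ \Longrightarrow\ H^2(X)=0 .
\end{equation}

\emph{Growth rate.}
Start with $z=1$, $d=0$ and $\xi$ an encoded configuration. Then $\phi$ and $d$ remain zero, the machine is followed exactly, and $z$ is multiplied by $\Lambda$ at each marked step. Hence $\|H^k\|\ge\Lambda^{n_k}/(m+1)$.

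Now let $X_i=H^i(X_0)$ be any orbit with $X_{k+3}\ne0$. By (\ref{eq:kill}), for each $i\le k+1$ we have $X_i\in V_{\sigma_i}$ for some $\sigma_i$, and $z_i>0$. For $i\le k$, the inequality $d_{i+1}\le2z_{i+1}$ has two consequences. First, $d_i\le z_i$. Second, the minimum in $H(X_i)$ is attained by $\phi$, because $|G(X_i)|\ge z_{i+1}$. Thus
\begin{equation}\label{eq:good}
\begin{split}
(z_{i+1},\xi_{i+1})&=\lambda_{\sigma_i}\big(z_i,\ z_iT_{\sigma_i}(\xi_i/z_i)\big),\\
d_{i+1}&=3\lambda_{\sigma_i}d_i+4\phi(z_i,\xi_i,0).
\end{split}
\end{equation}
The configurations $\dec(\xi_i/z_i)$ form a run of the machine, so $\prod_{i<k}\lambda_{\sigma_i}\le\Lambda^{n_k}$. Since $|X_k|\le(m+3)z_k$, we get
\[
\|H^{k+3}\|\le(m+3)\|H\|^3\Lambda^{n_k}.
\]
This proves $\rho(H)=\Lambda^\nu$.

\emph{Incremental rate.}
Take two such orbits with the same $\sigma_0,\dots,\sigma_{k-1}$, at initial distance $\Delta$. By the first line of (\ref{eq:good}), their $(z,\xi)$ components at time $i\le k$ differ by at most $C_0^i\lambda_{\sigma_0}\cdots\lambda_{\sigma_{i-1}}\Delta$. By the second line, the values of $d_k$ differ by at most $(1+4k\Lip(\phi))\,C_0^k\Lambda^{n_k}\Delta$.

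Apply the segment principle to these finitely many classes of initial states, together with the zero set of $H^{k+3}$. It gives $\Lip(H^{k+3})\le C(k+1)C_0^k\Lambda^{n_k}$, with $C$ independent of $k$.
\end{proof}

\begin{theorem}[All Possible Growth Rates]\label{th:rates}
There are an integer $N$ and an algorithm with the following property. The input is a rational $\theta>1$ and a program listing a nonempty set of rationals in $[1/\theta,\theta]$, with infimum $\alpha$. The output is a vector $a\in\mathbb Q^N$ with
\[
\rho(R_a)=\alpha,\qquad\bar\rho(R_a)\le2\alpha .
\]
Consequently, the growth rates of rational maps (\ref{eq:bimodal}) on $\mathbb R^N$ are exactly the nonnegative upper semicomputable real numbers.
\end{theorem}

\begin{proof}
The constants $m$ and $r$ of Lemma~\ref{lem:machine} fix $C_0$ and the layer sizes in Lemma~\ref{lem:network}. Choose $P$ as in Section III, with $2^P\ge C_0$. This fixes $N$.

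The number $\tau=12/(1+\log_\theta\alpha)$ lies in $[6,\infty]$. It is a continuous decreasing function of $\alpha$, and from the input we can list rationals with supremum $\tau$. Apply Lemma~\ref{lem:machine}, then Lemma~\ref{lem:network} with $\Lambda=\theta^{12P}$, and then Theorem~\ref{th:two}. We obtain a rational vector $\tilde a$ with
\[
\rho(R_{\tilde a})=\theta^{12/\tau}=\theta\alpha,\qquad
\bar\rho(R_{\tilde a})\le C_0^{1/P}\theta\alpha\le2\theta\alpha .
\]
Put $a_k=\theta^{-k}\tilde a_k$. A sequence $y_t$ solves the recurrence for $\tilde a$ exactly when $\theta^{-t}y_t$ solves it for $a$. Both rates are therefore divided by $\theta$.

Every positive upper semicomputable number is obtained by taking $\theta$ large, and $a=0$ gives rate zero. The converse is Lemma~\ref{lem:basic}(c).
\end{proof}

\begin{theorem}[Undecidability]\label{th:undecidable}
Let $N$ be as above, and fix $\varepsilon\in(0,1)$. No algorithm with input $a\in\mathbb Q^N$ accepts whenever $\bar\rho(R_a)\le\varepsilon$ and rejects whenever $\rho(R_a)\ge1/\varepsilon$. In particular, both questions of Problem~\ref{pb} are undecidable, as is Lyapunov stability. Neither rate can be computed within any constant factor.
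\end{theorem}

\begin{proof}
Choose a rational $\theta\ge2/\varepsilon$. Given a Turing machine, form the program that lists $\theta$, runs the machine, and lists $1/\theta$ if it halts. Apply Theorem~\ref{th:rates}. If the machine halts, then $\bar\rho(R_a)\le\varepsilon$. If it does not, then $\rho(R_a)=\theta\ge1/\varepsilon$. An algorithm separating these cases would solve the halting problem. The remaining claims follow from Lemma~\ref{lem:basic} and the freedom to choose $\varepsilon$.
\end{proof}

By Lemma~\ref{lem:basic}(c), exponential stability can always be confirmed when it holds. It is therefore exactly as hard as the halting problem.

By a \emph{hierarchy of criteria} we mean an algorithm that takes a rational system (\ref{eq:bimodal}) and a level $D$, always terminates, and never accepts an unstable system. Sum-of-squares searches of degree $D$ for Lyapunov functions or contraction metrics are examples, because feasibility of a rational semidefinite program is decidable. So are their piecewise and multi-step variants.

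\begin{corollary}\label{cor:convex}
Fix a hierarchy of criteria, a computable function $D:\mathbb Q^N\to\mathbb N$ and $\varepsilon\in(0,1)$. There is $a\in\mathbb Q^N$ with $\bar\rho(R_a)\le\varepsilon$ that is rejected at every level up to $D(a)$.
\end{corollary}

\begin{proof}
Otherwise, running the levels up to $D(a)$ would give the algorithm excluded by Theorem~\ref{th:undecidable}.
\end{proof}

\section{Application Example}

We now realize $R_a$ in a kinematic model of two feet that nominally land together. The state is $(p_1,p_2,w,Y)\in\mathbb R^{3+N}$. The variable $p_i$ is the phase of foot $i$, which is on the ground when $p_i\ge0$. The timer $w$ measures the time spent on foot 1 alone, and $Y$ is the memory of a linear stride-to-stride controller. The continuous dynamics are
\begin{equation}\label{eq:flow}
\dot p_1=\dot p_2=1,\quad\dot Y=0,\quad
\dot w=\begin{cases}1&\text{if }p_1\ge0>p_2,\\0&\text{otherwise.}\end{cases}
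\end{equation}
The touchdown surfaces $\{p_1=0\}$ and $\{p_2=0\}$ have identity resets. At the lift-off surface $\{p_2=1\}$, the controller stores the timer and sets the offset between the feet for the next stride:
\begin{equation}\label{eq:reset}
\begin{aligned}
Y^+&=g\,(w,Y_1,\dots,Y_{N-1}),&w^+&=0,\\
p_1^+&=-1+a'Y^+,&p_2^+&=-1 .
\end{aligned}
\end{equation}
Here $g>0$ is a scalar gain.

The vector field is constant in each phase, the surfaces are flat, and the resets are affine. For all $a$ and $g$, the system has the same periodic orbit
\[
\mathcal X^\star=\{p_1=p_2\in[-1,1],\ w=0,\ Y=0\}.
\]
It has period $2$ and one double impact, and no grazing, sliding or Zeno behaviour occurs near it.

\begin{theorem}\label{th:walker}
Let $N$ be as in Theorem~\ref{th:rates}, and consider the system (\ref{eq:flow}), (\ref{eq:reset}).
\begin{itemize}
\item[(a)] For $g=1$, no algorithm with input $a\in\mathbb Q^N$ separates the case where $\mathcal X^\star$ is exponentially orbitally stable with a contracting Poincar\'e map from the case where $\mathcal X^\star$ is Lyapunov unstable.
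\item[(b)] For every positive lower semicomputable real $g^\star$, there is $a\in\mathbb Q^N$ such that $\mathcal X^\star$ is exponentially orbitally stable for $g<g^\star$ and Lyapunov unstable for $g>g^\star$.
\end{itemize}
\end{theorem}

\begin{proof}
On the section $\{p_2=-1\}$, use the coordinates $(u,w,Y)$ with $u=p_1-p_2$. If $|u|<1$, foot 1 is alone on the ground for a time $u_+$. The Poincar\'e map is therefore
\begin{align*}
F(u,w,Y)&=(a'Y^+,\ 0,\ Y^+),\\
Y^+&=g\,(w+u_+,Y_1,\dots,Y_{N-1}),
\end{align*}
which has the form (\ref{eq:bimodal}). Its image lies in the subspace $\{u=a'Y,\ w=0\}$, on which it acts as $gR_a$. By homogeneity, $\rho(F)=g\rho(R_a)$ and $\bar\rho(F)=g\bar\rho(R_a)$.

Every stride lasts two time units. During a stride, $u$ and $Y$ are constant and $w$ changes by at most $|u|$. Hence exponential stability and Lyapunov instability of the origin for $F$ carry over to $\mathcal X^\star$. Part (a) now follows from Theorem~\ref{th:undecidable} and Lemma~\ref{lem:basic}. For (b), the number $1/g^\star$ is upper semicomputable, so Theorem~\ref{th:rates} gives $a$ with $\rho(R_a)=1/g^\star$.
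\end{proof}

For example, Chaitin's halting probability \cite{Chaitin1975} is lower semicomputable and is not computable. It is the exact gain margin of one fixed model (\ref{eq:flow}), (\ref{eq:reset}) with rational coefficients.

\section{Conclusion}

When a hybrid limit cycle crosses its switching surfaces transversally and one at a time, its exponential stability is decided by the eigenvalues of the first-order return map. We have shown that a single double impact makes the same question equivalent to the halting problem. The convex criteria of \cite{Tang2014} therefore have no extension to intersecting surfaces that is both decidable and exact.

The recurrence (\ref{eq:rec}) is a finite impulse response filter in feedback with one rectifier. The results thus apply equally to discrete-time Lur'e systems with a single such nonlinearity, and to linear plants with one nonnegative input.

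These are worst-case statements. Our dimension $N$ is very large, and our return maps are not invertible. The smallest dimension with undecidable stability and the invertible case are left open.

For design, the results give a reason to require contraction in one norm for both orders of impact. That requirement is conservative, but its best rate is the joint spectral radius of $A$ and $A+bc'$, which can be approximated to any accuracy \cite{Parrilo2008}.

\end{document}
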